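# Standard Errors from a Single Fit in High Dimensions, without Low Rank or a Data Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Retraining schemes tell us how well a model predicts and how much its predictions would change under a new training set. Approximate cross-validation answers the first question from one fit. The second is harder: once the approximate rank of the data is proportional to the sample size $N$, even the exact jackknife and bootstrap are inconsistent. Known corrections rely on least squares or on a model for the data. We give a correction for generalized linear models that needs neither. It reweights the infinitesimal jackknife by solving one linear system, built from the inverse Hessian that approximate cross-validation already uses. We prove that the result estimates the true sampling variance of a prediction with normalized error $N^{-1/4+o(1)}$, and that the prediction is asymptotically normal. The model may be misspecified, and the covariates need only satisfy moment bounds. For least squares, our system is the classical Hadamard system. We prove that it is well conditioned without the usual requirement that leverages stay below one half.

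## 1 Introduction

Cross-validation (CV), the jackknife, and the bootstrap are popular because they require no model of the data. Their price is repeated fitting. Approximate CV (ACV) replaces the refits by a Newton step or by the infinitesimal jackknife (Rad and Maleki, 2020; Giordano et al., 2019). Stephenson, Udell, and Broderick (2020) argued that, for generalized linear models (GLMs), the accuracy of these approximations is governed by the approximate rank $d$ of the data and not by the dimension $D$. They suggested carrying this idea over to bootstrap-like schemes.

The main use of those schemes is to produce standard errors, and here a new obstacle appears. When $d$ is proportional to $N$, exact retraining gives the wrong answer. For least squares with Gaussian covariates, the jackknife inflates the variance by $1/(1-D/N)$, and both the pairs and residual bootstraps fail (El Karoui and Purdom, 2018). Clarté et al. (2024) find similar failures for regularized GLMs. A better approximation to retraining therefore does not help.

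Existing repairs use additional structure. The corrections of El Karoui and Purdom depend on the distribution of the data. Those of Sur and Candès (2019) and Bellec (2025) assume Gaussian covariates. Zhao and Candès (2022) and Liang and Ma (2026) simulate from a fitted model. The estimators of Cattaneo et al. (2018) and Kline et al. (2020) allow general covariates, but concern least squares with an essentially correct linear mean.

We show that one formula gives consistent standard errors for smooth GLMs throughout the range $\sqrt N\lesssim d\lesssim N$. To our knowledge, this is the first such guarantee for a nonlinear estimator with $d\asymp N$ that requires no model for either the covariates or the responses. We do not assume independent coordinates, Gaussian projections, or concentration of quadratic forms. The guarantee covers predictions at new points, and all linear contrasts in a subspace of codimension $o(d)$.

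Two ideas drive the proof. First, our weights make a sandwich formula agree, up to a small error, with the variance term in Stein's identity for the estimator. Second, the off-diagonal part of our linear system is nearly positive semidefinite, so the system can be solved even when leverages are large.

## 2 Background: sandwich and jackknife variances

Let $z_n=(x_n,y_n)\in\mathbb R^D\times\mathbb R$, $n=1,\dots,N$, be i.i.d. For $\lambda\ge0$, consider

$$\hat\theta:=\arg\min_\theta\ \sum_{n=1}^N f(x_n^T\theta,y_n)+\frac{N\lambda}{2}\|\theta\|^2. \tag{1}$$

Primes on $f$ denote derivatives in its first argument. Define

$$\hat g_n:=f'(x_n^T\hat\theta,y_n),\qquad \hat c_n:=f''(x_n^T\hat\theta,y_n),\qquad H:=\sum_n\hat c_nx_nx_n^T+N\lambda I,$$

$$Q_{mn}:=x_m^TH^{-1}x_n,\qquad \hat\kappa_n:=1-\hat c_nQ_{nn}.$$

The infinitesimal jackknife (IJ) approximates the effect of deleting $z_n$ by $\hat g_nH^{-1}x_n$. The Newton step divides this vector by $\hat\kappa_n$. Summing squared effects estimates the covariance of $\hat\theta$ by a sandwich

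$$\hat C:=H^{-1}WH^{-1},\qquad W:=\sum_n\omega_nx_nx_n^T, \tag{2}$$

with $\omega_n=\hat g_n^2$ or $\omega_n=\hat g_n^2/\hat\kappa_n^2$, respectively. Neither choice of weights uses the off-diagonal entries of $Q$.

For unregularized least squares with a correct linear mean, the expected squared residuals are a known linear function of the noise variances. Inverting that function gives unbiased weights (Hartley et al., 1969; Rao, 1970). This is the *Hadamard estimator* studied by Cattaneo et al. (2018) and Dobriban and Su (2018), who control the inversion when leverages are below $1/2$. Our formula is its direct analogue for (1). The unbiasedness argument does not extend to our setting, where the estimator is nonlinear and much of its variance may come from the covariates.

Other work approximates the resampling distribution itself (Malzahn and Opper, 2003; Takahashi and Kabashima, 2019), or describes $\hat\theta$ in terms of the unknown data distribution (El Karoui, 2018; Yaakoubi et al., 2026). Our goal is to estimate the sampling variance from the observed data.

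## 3 Methodology

**Algorithm 1** (standard error of $v^T\hat\theta$).

1. From the fit, compute $\hat g_n$, $\hat c_n$, $\hat\kappa_n$, and $H^{-1}$.
2. Solve for $\omega\in\mathbb R^N$:
$$\hat\kappa_n^2\,\omega_n+\hat c_n^2\sum_{m\ne n}Q_{mn}^2\,\omega_m=\hat g_n^2,\qquad n=1,\dots,N. \tag{3}$$
3. Return $\hat\sigma^2(v):=v^T\hat Cv=\sum_n\omega_n(x_n^TH^{-1}v)^2$.

To state our guarantee, let $\Sigma:=\mathbb E\,xx^T$ and $\Omega:=N(\Sigma+\lambda I)\succ0$. The approximate rank is

$$d:=\operatorname{tr}\big[\Sigma(\Sigma+\lambda I)^{-1}\big].$$

Fix constants $L,L_1,L_2,\ldots\ge1$. Other constants may depend on these, but not otherwise on $N$, $D$, $\lambda$, or the distribution. We take $N$ sufficiently large.

**Assumption 1 (loss).** Each $f(\cdot,y)$ is convex and $C^4$, with derivatives of orders two to four bounded by $L$. For every $k$, $\mathbb E|f'(0,y)|^k\le L_k$.

**Assumption 2 (covariates).** For all vectors $b$ and all $k$, $\mathbb E|b^Tx|^k\le L_k(b^T\Sigma b)^{k/2}$. Also, $\sqrt N/L\le d\le LN$.

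**Assumption 3 (well-posed fit).** Call a sample *good* if its objective, with the penalty in (1), has a minimizer $\theta$ with $\|\theta\|_\Omega^2\le LN$, and has Hessian $\succeq\Omega/L$ at every $\theta'$ with $\|\theta'-\theta\|_\Omega^2\le N/L$. Samples of sizes $N-5,\dots,N$ are good with probability at least $1-L_kN^{-k}$ for every $k$.

Section 6 verifies Assumption 3 in both regularized and unregularized problems. So that moments exist, we set the fit to zero on samples that are not good. For fixed $v$, let $\sigma^2(v):=\operatorname{Var}(v^T\hat\theta)$ and

$$\operatorname{err}(v):=\mathbb E\min\{1,|\hat\sigma^2(v)-\sigma^2(v)|\}+\sup_\varphi\Big|\mathbb E\varphi\big(v^T(\hat\theta-\mathbb E\hat\theta)\big)-\mathbb E\varphi(\sigma(v)Z)\Big|.$$

Here $Z$ is standard normal, and $\varphi$ ranges over functions whose first three derivatives are bounded by one. An undefined $\hat\sigma^2$ counts as error one. An event is *negligible* if its probability is $O(N^{-k})$ for every $k$.

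**Theorem 1.** *Under Assumptions 1–3, the following hold for every $\delta>0$.*

**(1) Solvability:** *Outside a negligible event, system (3) has condition number at most $N^\delta$.*

**(2) Accuracy:** *Let $v$ be independent of the data. Suppose that each moment of $v^T\Omega^{-1}v$ is bounded by a constant, and that $\mathbb E\,vv^T\preceq(K/d)\,\Omega$ for some $K\ge1$. Then*

$$\mathbb E\operatorname{err}(v)\le C_\delta\sqrt K\,N^{-1/4+\delta}.$$

**(3) Computation time:** *Outside a negligible event, the weights can be computed to any inverse-polynomial accuracy in $O(N^{1+\delta}D^2+D^3)$ operations.*

For the prediction at a new point $x$, take $v=\sqrt{N/d}\,x$. Then $K=1$, whatever the spectrum of $\Sigma$. The factor $\sqrt{N/d}$ undoes the natural scale $\sqrt{d/N}$ of the standard error. For coefficients, take $v=\sqrt N e_j$ with $j$ uniform. Then $K=L$ works whenever $\Sigma+\lambda I\succeq I/L$. The running time is that of standard ACV, up to $N^\delta$.

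Our first corollary turns the theorem into confidence intervals.

**Corollary 1.** *Let $N\to\infty$ with $K$ bounded and $\sigma(v)$ bounded away from zero in probability. Then, for every $t>0$,*

$$\mathbb P\big(|v^T(\hat\theta-\mathbb E\hat\theta)|\le t\,\hat\sigma(v)\ \big|\ v\big)\to\mathbb P(|Z|\le t)\quad\text{in probability}.$$

The second treats fixed directions.

**Corollary 2.** *There is a deterministic subspace of codimension at most $C_\delta dN^{-1/4}$ in which every $v$ with $v^T\Omega^{-1}v=1$ has $\operatorname{err}(v)\le N^{-1/8+\delta}$.*

Exceptional directions can exist. If $f(u,y)=-u$, $\lambda=1$, and one covariate is a nonzero constant, its coefficient has variance zero but a positive estimated variance.

The third corollary returns to ACV. It confirms that low rank suffices for the uncorrected IJ. At any rank allowed by Assumption 2, it also attaches a standard error to each leave-one-out prediction.

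**Corollary 3.** *(a) With the IJ weights $\omega_n=\hat g_n^2$, part (2) holds with an extra error $C_\delta N^\delta d/N$.*

*(b) Let $\hat\theta_{\backslash n}$ be the fit without $z_n$, and let $\hat s_n^2:=\hat\kappa_n^{-2}\sum_{m\ne n}\omega_mQ_{mn}^2$, with $\omega$ from (3). Then*

$$\mathbb E\min\Big\{1,\ \frac Nd\big|\hat s_n^2-\operatorname{Var}(x_n^T\hat\theta_{\backslash n}\mid x_n)\big|\Big\}\le C_\delta N^{-1/4+\delta}.$$

The next two sections develop the ingredients. Appendix C assembles them.

## 4 Solving for the weights

**Coordinates.** Replace $x,v,\theta$ by $\Omega^{-1/2}x,\Omega^{-1/2}v,\Omega^{1/2}\theta$. This leaves $Q$, $\omega$, and $\hat\sigma^2$ unchanged. The penalty becomes $\frac12\theta^T\Lambda\theta$, where

$$\Lambda+N\,\mathbb E\,xx^T=I,\qquad N\,\mathbb E\|x\|^2=d.$$

We use these coordinates in Sections 4 and 5 and in all proofs. Set

$$\epsilon:=N^{-1/2},\qquad \eta:=\sqrt d/N\le\sqrt L\,\epsilon.$$

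**Error notation.** Write $Y\prec a$, or $Y=O_\prec(a)$, if $\{\|Y\|>N^\delta a\}$ is negligible for every $\delta>0$. The norm is Euclidean for vectors and the operator norm for matrices. Such bounds hold simultaneously over datapoints by a union bound.

For a sample $S$, let $\theta(S)$ be its fit and $R(S)$ its inverse Hessian. Both are zero if $S$ is not good. In proofs, we also set $\omega=0$ if (3) is singular or its solution has an entry exceeding $N$ in magnitude. Every variable that we integrate then has all its $L^k$ norms bounded by constants times a fixed power of $N$. Hence $\prec$ bounds pass to moments and conditional expectations.

Let $X$ be the covariate matrix of a sample, and let $\mathbb E_z$ integrate over a fresh point $z=(x,y)$. We repeatedly use

$$x\prec\sqrt N\eta\prec1,\qquad X\prec1,\qquad b^Tx\prec\epsilon\|b\|,\qquad \|\mathbb E_z[\phi\,x]\|\le\epsilon(\mathbb E_z\phi^2)^{1/2}, \tag{4}$$

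where $b$ is independent of $z$ and $\phi$ is scalar.

**Adding a point.** Given $S$ and $z$, put $h:=x^T\theta(S)$ and $q:=x^TR(S)x$. Define the *local variables*

$$g=f'(h-qg,y),\qquad c:=f''(h-qg,y),\qquad \kappa:=\frac1{1+qc},\qquad \alpha:=c\kappa.$$

Convexity gives a unique $g$, with $|g|\le|f'(h,y)|$. Also $\partial_hg=\alpha$, $\partial_qg=-g\alpha$, and $\kappa=1-q\alpha$. The first two derivatives of $g$, $g^2$, and $\alpha$ in $(h,q)$ are bounded by polynomials in $|h|$, $q$, and $|f'(0,y)|$. These three quantities are all $\prec1$.

Our first lemma is a leave-one-out expansion of the kind introduced by El Karoui et al. (2013).

**Lemma 1.** *Let $N-5\le|S|\le N-1$, and let $z,z'$ be fresh points. Write $R=R(S)$, use $+$ for the sample $S\cup\{z\}$, and set $\Delta:=\theta^+-\theta(S)$. Then:*

*(a) $\Delta=-gRx+O_\prec(\eta)$. In particular, $x_i^T\Delta\prec\eta$ for $i\in S$, and $b^T\Delta\prec\epsilon\|b\|$ for $b$ independent of $z$.*

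*(b) The fitted values $\hat g,\hat c,\hat\kappa$ of $z$ equal $g,c,\kappa$ up to $O_\prec(\eta)$.*

*(c) $R^+=R-\alpha Rxx^TR+O_\prec(\eta)$ and $R^+x=\kappa Rx+O_\prec(\eta)$.*

*(d) $x'^T\Delta\prec\eta$ and $x'^T(R^+-R)x'\prec\eta^2$.*

It follows that $Q_{mn}\prec\eta$ for $m\ne n$, and that $\hat g_n,\hat\kappa_n^{-1}\prec1$.

Let $B_{mn}:=Q_{mn}^2$ for $m\ne n$, and $B_{nn}:=0$. The matrix of (3) is $\operatorname{diag}(\hat\kappa^2)+\operatorname{diag}(\hat c^2)B$. It need not be diagonally dominant, so we control the negative part $B_-\succeq0$ of $B$.

**Lemma 2.** *For sample sizes $N-3,\dots,N$, we have $B_-\prec N^{-1/16}$.*

**Lemma 3.** *For these sample sizes, the matrix of (3) and its inverse are $\prec1$, and $\max_n|\omega_n|\prec1$. If $N-3\le|S|\le N-1$ and the added point $z$ receives weight $\omega_z$, then*

$$W^+=W(S)+\omega_zxx^T+O_\prec(\eta),\qquad g^2=\kappa^2\omega_z+\alpha^2x^T\hat C(S)x+O_\prec(\eta). \tag{5}$$

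See Appendix A for the proofs. Applying Lemma 1(c) and (5) one factor at a time gives

$$(P^+-P)\,b\prec\epsilon\|b\|\qquad\text{for }P\in\{R,\hat C\}\text{ and }b\text{ independent of }z. \tag{6}$$

## 5 Why the weights give the sampling variance

For $\phi\in\{\alpha,g^2\}$, define

$$\hat A_\phi(S):=N\,\mathbb E_z[\phi\,xx^T],\qquad A_\phi:=\mathbb E\hat A_\phi(S)\quad\text{with }|S|=N-1.$$

Write $A:=A_\alpha$ and $G:=A_{g^2}$. Both have bounded norm by Assumptions 1 and 2. The Hessian does not concentrate in norm when $d\asymp N$, but these averaged matrices concentrate in most directions.

**Lemma 4.** *For $|S|=N-1$, we have $\mathbb E\|\hat A_\phi(S)-A_\phi\|_F^2\prec dN^{-1/2}$. Deleting a point changes $\hat A_\phi(S)$ by $O_\prec(\eta)$. Moreover, $(\Lambda+A)^{-1}\prec1$.*

Take $v$ as in Theorem 1, and define

$$u:=(\Lambda+A)^{-1}v,\qquad \tau^2:=u^TGu.$$

Write $Y=O_2(a)$ if $(\mathbb E\|Y\|^2)^{1/2}\le C_\delta\sqrt KN^\delta a$ for every $\delta>0$. The product of an $O_2(a)$ term and an $O_\prec(b)$ term is $O_2(ab)$.

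Suppose $b\prec a$ is independent of $v$. Since $\mathbb E\,vv^T\preceq(K/d)I$, we have

$$b^Tv,\ b^Tu,\ b^TGu=O_2(a/\sqrt d),\qquad (\hat A_\phi(S)-A_\phi)u=O_2(N^{-1/4}). \tag{7}$$

The last bound holds for $|S|\in\{N-2,N-1\}$, by Lemma 4. Note that $a=\eta$ gives $O_2(1/N)$.

From now on, a subscript $\backslash j$ refers to the sample without $z_j$. The symbols $g_j,\alpha_j,\kappa_j$ denote the local variables of $z_j$ relative to that sample. Put

$$u_j:=x_j^Tu\prec\epsilon,\qquad r_j:=x_j^TR_{\backslash j}v\prec\epsilon,\qquad T:=\sum_jg_j^2u_jr_j.$$

**Lemma 5.** *For $\phi\in\{\alpha,g^2\}$, $P\in\{R,\hat C\}$, and $w\in\{v,Gu\}$,*

$$\sum_j\phi_ju_j\,x_j^TP_{\backslash j}w=u^TA_\phi Pw+O_2(N^{-1/4}).$$

We cannot compute $T$, because $u$ depends on the unknown distribution. The next result shows that Algorithm 1 estimates it anyway.

**Proposition 1.** *$\hat\sigma^2(v)=T+O_2(N^{-1/4})$ and $T=\tau^2+O_2(N^{-1/4})$.*

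*Proof.* Since $v=(\Lambda+A)u$, on good samples we have

$$Rv=u+R\Big(A-\sum_j\hat c_jx_jx_j^T\Big)u. \tag{8}$$

Taking the inner product with $WRv$ gives

$$\hat\sigma^2(v)=u^TA\hat Cv+\sum_ju_j\,v^T\big(\omega_jRx_j-\hat c_j\hat Cx_j\big).$$

Fix $j$, drop it from the scalars and from $x_j$, and put $b:=x^T\hat C_{\backslash j}x$. Lemma 1(c) and (5) give

$$\hat Cx=\kappa\big[\hat C_{\backslash j}x+(\omega q\kappa-\alpha b)R_{\backslash j}x\big]+O_\prec(\eta).$$

Using $c\kappa=\alpha$ and $1-q\alpha=\kappa$, we obtain

$$\omega Rx-\hat c\,\hat Cx=-\alpha\hat C_{\backslash j}x+(\kappa^2\omega+\alpha^2b)R_{\backslash j}x+O_\prec(\eta).$$

By (5), the coefficient in parentheses is $g^2+O_\prec(\eta)$. This is the purpose of system (3). The error vectors are independent of $v$, so (7) yields

$$\hat\sigma^2(v)=u^TA\hat Cv-\sum_j\alpha_ju_jx_j^T\hat C_{\backslash j}v+T+O_2(\epsilon).$$

The first two terms cancel up to $O_2(N^{-1/4})$ by Lemma 5.

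For the second claim, let $w=Gu$. Lemma 5 gives $T=w^TRv+O_2(N^{-1/4})$. Take the inner product of (8) with $w$, and use $\hat c_jRx_j=\alpha_jR_{\backslash j}x_j+O_\prec(\eta)$. By (7) and Lemma 5,

$$w^TRv-\tau^2=u^TARw-\sum_j\alpha_ju_jx_j^TR_{\backslash j}w+O_2(\epsilon)=O_2(N^{-1/4}).\qquad\square$$

The same sum $T$ appears when Stein's method is applied to $F:=v^T(\hat\theta-\mathbb E\hat\theta)$.

**Proposition 2.** *Let $\psi$ range over functions with $|\psi(0)|,\|\psi'\|_\infty,\|\psi''\|_\infty\le1$. Then*

$$\mathbb E\sup_\psi\Big|\mathbb E\big[F\psi(F)-\tau^2\psi'(F)\,\big|\,v\big]\Big|\le C_\delta\sqrt K\,N^{-1/4+\delta}.$$

Appendix B proves Lemmas 4 and 5 and Proposition 2.

## 6 Examples

Assumption 1 covers logistic regression, least squares with responses having bounded moments, and smooth robust losses such as $\log\cosh(y-u)$. The moment condition in Assumption 2 covers sub-Gaussian and log-concave covariates, and Gaussian scale mixtures whose normalized scale has bounded moments. We now check the remaining conditions, in the original coordinates.

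**Proposition 3.** *Under Assumptions 1 and 2, Assumption 3 holds, with enlarged constants, in each of these cases.*

*(a) $\lambda\ge\|\Sigma\|/L$.*

*(b) $f''\ge1/L$, and $\sum_{n\le N-5}x_nx_n^T+N\lambda I\succeq\Omega/L$ outside a negligible event.*

*(c) The population objective has a minimizer $\theta^*$ with $\|\theta^*\|_\Omega^2\le LN$, we have $\mathbb Ey^2\le L$, and $f''$ has fixed positive lower bounds on bounded sets. In addition, $d\le c_0N$ for a sufficiently small constant $c_0>0$.*

Case (b) includes Gaussian covariates with $\lambda=0$ and any fixed ratio $D/N<1$. Case (c) allows $\lambda=0$ and any spectrum.

**Proposition 4.** *Suppose $s(x):=\inf_h\mathbb E[f'(h,y)^2\mid x]$ is bounded away from zero in probability as $N\to\infty$. Then, for bounded $K$,*

$$\sigma^2(v)\ge cN\,v^T\Omega^{-1}\Sigma\,\Omega^{-1}v-o_{\mathbb P}(1)$$

*for some $c>0$.*

For logistic regression and least squares, $s(x)=\operatorname{Var}(y\mid x)$. See Appendix D for both proofs.

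Finally, consider robust regression with $\lambda=0$ and $f(u,y)=\ell(y-u)$ for even $\ell$. Let $y=x^T\theta_0+\xi$, where $\xi$ is symmetric given $x$ and may be heteroskedastic. By translation, we may take $\theta_0=0$ in the assumptions and conventions. Flipping the sign of all the noise then shows that $\mathbb E\hat\theta=\theta_0$. Thus Corollary 1 gives intervals for the true value $v^T\theta_0$.

If, in addition, $x$ is centered elliptical and $\xi$ is independent of $x$, rotation invariance makes $\operatorname{err}(v)$ the same for all normalized $v$. The guarantee then holds for every fixed contrast, without knowledge of the radial distribution.

## 7 Conclusions

Low approximate rank makes the infinitesimal jackknife a valid variance estimator. When the rank is proportional to the sample size, one additional linear system restores its validity, without a data model or any refitting.

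The result has limits. Our intervals target the mean of the estimator, so they do not remove regularization bias or the bias of high-dimensional logistic regression. A small set of directions is not covered. The smoothness assumption excludes the lasso and Poisson regression with an exponential link. We do not know whether the exponent $1/4$ is optimal, and we have not studied finite-sample performance experimentally.

## A Proofs from Section 4

### A.1 The bounds in (4)

For the first bound, apply Minkowski's inequality and Assumption 2 to the squared coordinates of $x$. The third is Assumption 2 applied conditionally on $b$. The fourth is Cauchy–Schwarz.

For the second, use the intrinsic-dimension matrix Chernoff inequality (Tropp, 2015, Theorem 7.2.1). Suppose independent positive semidefinite matrices have norms at most $a$, and their expected sum has norm at most one and trace at most $d$. Then their sum has norm at least $t\ge1+a$ with probability at most $2(d+1)(e/t)^{t/a}$. Apply this to $x_nx_n^T\mathbf 1\{\|x_n\|^2\le N^\delta\}$, with $t=N^{2\delta}$.

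### A.2 Proof of Lemma 1

Write $\theta=\theta(S)$ and $\Delta_0:=-gRx$. By (4), $\Delta_0\prec1$ and $x_i^T\Delta_0\prec\eta$ for $i\in S$. At $\theta+\Delta_0$, the new point has prediction $h-qg$ and loss derivative $g$. The gradient of the new objective there is

$$H\Delta_0+gx+\sum_{i\in S}O_\prec(\eta^2)\,x_i=O_\prec(\sqrt N\eta^2)=O_\prec(\eta).$$

Adding a convex loss preserves the Hessian lower bound in Assumption 3. Hence the new minimizer is within $O_\prec(\eta)$ of $\theta+\Delta_0$. This proves (a), and (b) for $\hat g$ and $\hat c$.

The curvature of each old point changes by

$$\delta_i=f_i'''\,x_i^T\Delta+O_\prec(\eta^2)\prec\eta,\qquad f_i''':=f'''(x_i^T\theta,y_i).$$

Therefore $H^+=H+cxx^T+O_\prec(\eta)$. The Sherman–Morrison formula gives (c), and with it the rest of (b).

The first claim in (d) follows from $\Delta\prec\sqrt N\eta$ and (4). For the second, put $a:=Rx'$ and $E:=H^+-H$. The resolvent identity gives

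$$x'^T(R^+-R)x'=-a^TEa+(Ea)^TR^+Ea.$$

We have $x^Ta\prec\eta$ and $x_i^Ta\prec\eta$. Thus $Ea\prec\eta$, and

$$a^TEa=\Delta^T\sum_{i\in S}f_i'''(x_i^Ta)^2x_i+O_\prec(\eta^2).$$

The vector multiplying $\Delta$ is independent of $z$ and is $\prec\sqrt N\eta^2$. By (a), the inner product is $\prec\eta^2$. $\square$

### A.3 Proof of Lemma 2

Write the sample as $S\cup\{z_1,z_2\}$, of size $n$, and let $\bar H$ be its Hessian. Put $R=R(S)$ and take local variables relative to $S$. For $a=1,2$, define

$$p_a:=\kappa_aRx_a,\qquad t_a:=X_Sp_a.$$

The entries of $t_a$ are $\prec\epsilon$. Applying Lemma 1 twice, with $z_a$ added first, gives

$$\bar H^{-1}x_a=p_a+O_\prec(\epsilon),\qquad \hat c_a=c_a+O_\prec(\epsilon). \tag{9}$$

*Step 1: the entry $B_{12}$.* Expanding $(\bar H^{-1}x_1-p_1)^T\bar H(\bar H^{-1}x_2-p_2)\prec\epsilon^2$ gives

$$Q_{12}=x_1^Tp_2+x_2^Tp_1-p_1^T\bar Hp_2+O_\prec(\epsilon^2).$$

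Let $\delta_i$ be the total change in the curvature of $i\in S$. Using $x_1^TRx_2\prec\epsilon$ and $1+c_aq_a=1/\kappa_a$, we get

$$Q_{12}=\kappa_1\kappa_2\,x_1^TRx_2-\sum_{i\in S}\delta_it_{1i}t_{2i}+O_\prec(\epsilon^2).$$

The total change in the fit is $\beta_1Rx_1+\beta_2Rx_2+O_\prec(\epsilon)$, with scalars $\beta_a\prec1$. The entrywise product $t_1\circ t_2$ is $\prec\epsilon$. Hence

$$\sum_i\delta_it_{1i}t_{2i}=\sum_{a=1}^2\beta_a\sum_if_i'''(x_i^TRx_a)t_{1i}t_{2i}+O_\prec(\epsilon^2).$$

For $a=1$, the inner sum equals $\kappa_2x_2^Tb$, where $b=R\sum_if_i'''(x_i^TRx_1)t_{1i}x_i$. This vector is $\prec\epsilon$ and is independent of $z_2$, so the sum is $\prec\epsilon^2$. The case $a=2$ is symmetric. We conclude that

$$B_{12}=\Gamma(z_1,z_2)+O_\prec(\epsilon^3),\qquad \Gamma(z_1,z_2):=(\kappa_1\kappa_2\,x_1^TRx_2)^2.$$

*Step 2: the entry $(B_-^3)_{12}$.* Pad vectors and matrices indexed by $S$ with zeros. By (9), column $a$ of $B$ is $t_a\circ t_a+O_\prec(\epsilon^2)$, and $t_a\circ t_a\prec\epsilon$.

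By Lemma 1(c), the $S\times S$ block of $Q$ differs from $Q(S)$ by $O_\prec(1)$ in Frobenius norm. All off-diagonal entries are $\prec\epsilon$. Therefore

$$\|B\|_F\prec1,\qquad \|B-B(S)\|_F\prec\epsilon.$$

Taking the negative part is 1-Lipschitz in Frobenius norm, and $B_-^3=BB_-B$. It follows that

$$(B_-^3)_{12}=\Psi(z_1,z_2)+O_\prec(\epsilon^3),\qquad \Psi(z_1,z_2):=(t_1\circ t_1)^TB(S)_-(t_2\circ t_2).$$

*Step 3: positivity.* Given $S$, both $\Gamma$ and $\Psi$ are positive semidefinite kernels, and so is their product. Since $z_1,z_2$ are i.i.d., $\mathbb E[\Gamma\Psi\mid S]\ge0$. Also, $\Gamma,\Psi\prec\epsilon^2$.

Let

$$U:=\operatorname{tr}B_-^4=-\sum_{i\ne j}B_{ij}(B_-^3)_{ij}.$$

Step 2 gives $U\prec1$ and $U-U(S)\prec\epsilon$. For each integer $k\ge1$, exchangeability yields

$$\begin{aligned}
\mathbb EU^{k+1}&=-n(n-1)\,\mathbb E\big[U^kB_{12}(B_-^3)_{12}\big]\\
&\le-n(n-1)\,\mathbb E\big[U(S)^k\Gamma\Psi\big]+C_{k,\delta}N^\delta\big(\epsilon\,\mathbb EU^{k-1}+\epsilon^k\big).
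\end{aligned}$$

The first term is nonpositive. Hölder's inequality now gives $\|U\|_{L^{k+1}}^2\le C_{k,\delta}N^\delta\epsilon$. Since $k$ is arbitrary, $U\prec N^{-1/4}$. Finally, $\|B_-\|^4\le U$. $\square$

### A.4 Proof of Lemma 3

Let $J:=\operatorname{diag}(\hat c_n/\hat\kappa_n)\prec1$. The matrix of (3) is $M=\operatorname{diag}(\hat\kappa^2)(I+J^2B)$. By Lemma 2, $I+JBJ\succeq I/2$ outside a negligible event. The identity

$$(I+J^2B)^{-1}=I-J(I+JBJ)^{-1}JB$$

then shows that $M,M^{-1}\prec1$.

The entries of $B$ are $\prec1/N$. If $Mt=b$, then

$$t=\operatorname{diag}(\hat\kappa^{-2})b-J^2Bt,\qquad \|Bt\|_\infty\prec\epsilon\|t\|_2\prec\|b\|_\infty.$$

So $\|M^{-1}\|_{\infty\to\infty}\prec1$, and the weights are $\prec1$.

Next, $M_{ji}=(\mathbf 1\{i=j\}-\hat c_jQ_{ij})^2$. Before squaring, row $j$ has Euclidean norm $\prec1$. For $j\in S$, Lemma 1 shows that adding $z$ changes its old entries by $O_\prec(\eta)$ in Euclidean norm, and creates one entry $\prec\eta$. By Cauchy–Schwarz, row $j$ of $M$ changes by $O_\prec(\eta)$ in $\ell_1$ norm. The right side $\hat g_j^2$ also changes by $O_\prec(\eta)$.

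Hence every old weight changes by $O_\prec(\eta)$, which proves the formula for $W^+$. Together with Lemma 1(c), this gives

$$\sum_{i\in S}\omega_i^+(x_i^TR^+x)^2=\kappa^2x^T\hat C(S)x+O_\prec(\sqrt N\eta^2). \tag{10}$$

Substituting (10) into the equation for $z$ in (3) completes the proof of (5). $\square$

## B Proofs from Section 5

### B.1 Proof of Lemma 4

Let $S_0$ have size $N-2$, and let $S=S_0\cup\{z\}$. Lemma 1(d) and Taylor's theorem give

$$\phi(z';S)-\phi(z';S_0)=\partial_h\phi(z';S_0)\,x'^T\Delta+O_\prec(\eta^2)\prec\eta. \tag{11}$$

This holds for $\phi=g$ as well. Cauchy–Schwarz and Assumption 2 now give $\hat A_\phi(S)-\hat A_\phi(S_0)\prec\eta$.

Let $k(z',z''):=\operatorname{Cov}_S(\phi(z';S),\phi(z'';S))$. This kernel defines a positive operator on $L^2$ of the data distribution, with trace $\prec1$.

To bound its norm, fix $\chi$ with $\mathbb E\chi(z')^2=1$. By (11), adding $z$ changes $\mathbb E_{z'}[\chi\phi]$ by

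$$\Delta^T\mathbb E_{z'}[\chi\,\partial_h\phi\;x']+O_\prec(\eta^2).$$

The vector multiplying $\Delta$ is independent of $z$. By Hölder's inequality, it is $\prec\epsilon$, uniformly in $\chi$. Thus the change is $\prec1/N$. The Efron–Stein inequality gives $\operatorname{Var}_S(\mathbb E_{z'}[\chi\phi])\prec1/N$, so the operator has norm $\prec1/N$.

The squared Hilbert–Schmidt norm is at most the norm times the trace. Therefore $\mathbb Ek^2\prec1/N$. Since $x'^Tx''\prec\eta$,

$$\mathbb E\|\hat A_\phi-A_\phi\|_F^2=N^2\,\mathbb E\big[k(z',z'')(x'^Tx'')^2\big]\prec N^2\epsilon\eta^2=dN^{-1/2}.$$

Finally, fix a unit vector $b$. Assumption 3, exchangeability, and Lemma 1(b) give

$$1/L\le b^T\Lambda b+N\,\mathbb E[c\,(b^Tx)^2]+o(1).$$

Since $c=\alpha(1+qc)$ and $1+qc\prec1$, the right side is at most $N^\delta b^T(\Lambda+A)b+o(1)$, uniformly in $b$. $\square$

### B.2 Proof of Lemma 5

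We use a second-moment argument for leave-one-out sums, in the style of Rogers and Wagner (1978). Let $Y_j$ be the $j$th summand, and put $\zeta_j:=Y_j-\mathbb E_{z_j}Y_j\prec1/N$. Let $\zeta_j^{(k)}$ be the same quantity with $z_k$ also deleted.

By (4), (6), and (11), $\zeta_j-\zeta_j^{(k)}\prec N^{-3/2}$. Conditional centering gives, for $j\ne k$,

$$\mathbb E\zeta_j\zeta_k=\mathbb E\big[(\zeta_j-\zeta_j^{(k)})(\zeta_k-\zeta_k^{(j)})\big]\prec N^{-3}.$$

Thus $\sum_j\zeta_j=O_2(\epsilon)$. By (6) and (7),

$$N\,\mathbb E_{z_j}Y_j=u^T\hat A_\phi(S_{\backslash j})P_{\backslash j}w=u^TA_\phi Pw+O_2(N^{-1/4}).$$

Averaging over $j$ proves the lemma. $\square$

### B.3 Proof of Proposition 2

Define

$$\gamma(S):=N\,\mathbb E_z[gx],\qquad \Phi(S):=u^T\big(\gamma(S)-A\theta(S)\big),\qquad \zeta_j:=g_ju_j-\frac{u^T\gamma(S_{\backslash j})}N.$$

Then $\mathbb E_{z_j}\zeta_j=0$. By (4), $\gamma/N\prec\epsilon$. Hence $\zeta_j\prec\epsilon$ and, by (7),

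$$\zeta_j=g_ju_j+O_2(\epsilon/\sqrt d). \tag{12}$$

*Step 1: an expansion of $F$.* The optimality condition $\Lambda\hat\theta=-\sum_j\hat g_jx_j$ gives

$$v^T\hat\theta=u^TA\hat\theta-\sum_j\hat g_ju_j.$$

The vector $\sum_j(\hat g_j-g_j)x_j$ is $\prec\sqrt N\eta$ and is independent of $v$. By (7), replacing $\hat g_j$ with $g_j$ costs $O_2(\epsilon)$. Also, $u^TA(\hat\theta-\hat\theta_{\backslash j})\prec\epsilon$. Therefore

$$v^T\hat\theta=-\sum_j\zeta_j-\frac1N\sum_j\Phi(S_{\backslash j})+O_2(\epsilon).$$

Add a point to a sample $S_0$ of size $N-2$. By (11) with $\phi=g$, and by (4), the vector $\gamma$ changes by $\hat A_\alpha(S_0)\Delta+O_\prec(\eta)$. Thus $\Phi$ changes by

$$u^T(\hat A_\alpha(S_0)-A)\Delta+O_2(1/N)=O_2(N^{-3/4}),$$

where we used Lemma 1(a) and (7). Efron–Stein, conditional on $v$, gives $\Phi-\mathbb E[\Phi\mid v]=O_2(N^{-1/4})$. Subtracting conditional means, we obtain

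$$F=-\sum_j\zeta_j+O_2(N^{-1/4}). \tag{13}$$

*Step 2: Stein's identity.* Put $F_j:=v^T(\hat\theta_{\backslash j}-\mathbb E\hat\theta)$. Lemma 1(a) and (7) give

$$F-F_j\prec\epsilon,\qquad F-F_j=-g_jr_j+O_2(1/N).$$

In particular, $\mathbb EF^2\prec1$ by Efron–Stein. Since $\mathbb E[\zeta_j\psi(F_j)\mid v]=0$, we may replace $-\sum_j\zeta_j\psi(F)$, inside the conditional expectation, by

$$-\sum_j\zeta_j\big(\psi(F)-\psi(F_j)\big)=\psi'(F)\sum_j\zeta_jg_jr_j+O_2(\epsilon).$$

By (12), Proposition 1, and $d\ge\sqrt N/L$,

$$\sum_j\zeta_jg_jr_j=T+O_2(d^{-1/2})=\tau^2+O_2(N^{-1/4}).$$

Multiply (13) by $\psi(F)$, and bound its remainder using $|\psi(F)|\le1+|F|$ and Cauchy–Schwarz. Every error is dominated by a random variable that does not depend on $\psi$. This proves the proposition. $\square$

## C Proof of Theorem 1 and its corollaries

**Theorem 1.** Part (1) is in Lemma 3.

For part (2), take $\psi(t)=t$ in Proposition 2. This bounds $\mathbb E|\sigma^2(v)-\tau^2|$, and Proposition 1 then bounds the first term of $\operatorname{err}$. For the second term, write $\sigma=\sigma(v)$ and set

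$$\psi(t):=\int_0^1\mathbb E_Z\,\varphi'\big(st+\sqrt{1-s^2}\,\sigma Z\big)\,ds.$$

This function and its first two derivatives are bounded by one. Gaussian integration by parts gives

$$t\psi(t)-\sigma^2\psi'(t)=\varphi(t)-\mathbb E_Z\varphi(\sigma Z).$$

Now apply Proposition 2 and the bound on $\sigma^2-\tau^2$.

For part (3), observe that

$$(Bt)_n=x_n^TH^{-1}\Big(\sum_mt_mx_mx_m^T\Big)H^{-1}x_n-t_nQ_{nn}^2.$$

After computing the vectors $H^{-1}x_n$ in $O(ND^2+D^3)$ operations, each product with $B$ costs $O(ND^2)$. By part (1), conjugate gradients on the normal equations needs $O(N^\delta)$ such products. $\square$

**Corollary 1.** By the theorem, $\operatorname{err}(v)\to0$ in probability. Along any sequence of directions with $\operatorname{err}(v)\to0$ and $\sigma(v)$ bounded below, $F/\sigma(v)$ converges to $Z$ in law and $\hat\sigma^2(v)/\sigma^2(v)\to1$ in probability. Apply Slutsky's theorem. $\square$

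**Corollary 2.** Choose a maximal orthonormal family $v_1,\dots,v_r$ with $\operatorname{err}(v_i)>N^{-1/8+\delta}$. Every unit vector orthogonal to this family satisfies the claimed bound. If $r\ge1$, apply the theorem to a uniformly chosen $v_i$, with $K=\max\{1,d/r\}$. This gives $K\ge N^{1/4}/C_\delta^2$, and hence $r\le C_\delta^2dN^{-1/4}$. $\square$

**Corollary 3.** We have $1-\hat\kappa_n\prec d/N$ and $\sum_{m\ne n}Q_{mn}^2\prec d/N$. Equation (3) therefore gives $\omega_n-\hat g_n^2\prec d/N$, which proves (a).

For (b), equation (10) and Lemma 1(b) give

$$\frac Nd\big(\hat s_n^2-x_n^T\hat C_{\backslash n}x_n\big)\prec\epsilon.$$

The proof of Theorem 1 deletes at most four points, so it also applies to the sample without $z_n$. Apply it there with $v=\sqrt{N/d}\,x_n$. $\square$

## D Proofs from Section 6

### D.1 Proof of Proposition 3

In cases (a) and (b), the population objective is strongly convex with a constant modulus. Its gradient at zero has norm $O(\sqrt N)$ by (4). So in all three cases its minimizer satisfies $\|\theta^*\|\le C\sqrt N$.

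Let $\xi_i$ be the centered version of $f'(x_i^T\theta^*,y_i)x_i$. Then $\xi_i\prec1$ and $N\,\mathbb E\|\xi_i\|^2\le Cd$. Burkholder's inequality shows that the partial sums are $\prec\sqrt N$. By (4), the martingale

$$\Big\|\sum_{i\le n}\xi_i\Big\|^2-n\,\mathbb E\|\xi_1\|^2$$

has increments $\prec1$, and so it is $\prec\sqrt N$. For $N-5\le n\le N$, the empirical gradient at $\theta^*$ therefore has norm at most $C\sqrt d+N^{1/3}$ outside a negligible event. Cases (a) and (b) follow from global strong convexity.

For (c), we bound the Hessian below on $\|\theta-\theta^*\|\le2\sqrt N$. Let $b$ be a unit vector. There is nothing to prove if $b^T\Lambda b\ge1/2$. Otherwise, the Paley–Zygmund inequality gives $\mathbb P(\sqrt N|b^Tx|\ge1/2)\ge4p$ for a constant $p>0$.

Let $\chi$ be 1-Lipschitz with $\mathbf 1\{|t|\ge2\}\le\chi(t)\le\mathbf 1\{|t|\ge1\}$. For a large constant $a$, the function

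$$\chi(4\sqrt N\,b^Tx)-\chi(x^T\theta/a)-\chi(y/a)$$

has mean at least $3p$. By symmetrization, contraction, and the bounded differences inequality, its empirical mean is within $C\sqrt{d/N}+p$ of its expectation, uniformly in $b$ and $\theta$, outside a negligible event.

For small $c_0$, at least $pn$ points therefore satisfy

$$\sqrt N|b^Tx_i|\ge1/4,\qquad |x_i^T\theta|<2a,\qquad |y_i|<2a.$$

These points give a constant lower bound on the Hessian. Decreasing $c_0$ if necessary, the gradient bound places the minimizer within $\sqrt N$ of $\theta^*$. Assumption 3 follows. $\square$

### D.2 Proof of Proposition 4

We have $|g|\ge|f'(h,y)|/(1+Lq)$ and $q\le L\|x\|^2$. Thus

$$\mathbb E[g^2\mid x,S]\ge\frac{s(x)}{(1+L^2\|x\|^2)^2},$$

and the right side is bounded away from zero in probability. Put $\Sigma_0:=N\,\mathbb E\,xx^T=I-\Lambda$. Applying Paley–Zygmund to $u^Tx$ gives $\tau^2\ge c\,u^T\Sigma_0u$.

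Since $v=\Lambda u+Au$ and $0\preceq A\preceq L\Sigma_0\preceq LI$, we also have

$$v^T\Sigma_0v\le2(1+L^2)\,u^T\Sigma_0u.$$

Finally, $\sigma^2(v)-\tau^2\to0$ in probability by Proposition 2. Returning to the original coordinates proves the claim. $\square$
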